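\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator*{\avg}{avg}

\title{Batching Any Learning Agent via\\ Paired Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning agents are often updated only a few times, with long batches of actions fixed in between. Few batches are known to suffice for multi-armed, linear and tabular problems, by arguments tailored to each. We show that no such structure is needed. Given any class of $n$ models with observed rewards, a horizon $T$, and any fully sequential agent, we construct an agent which uses $O(\log n+\log\log T)$ batches. In \emph{every} model, its regret is at most $O(\log^2(nT))$ times the sum of $\sqrt T$ and the regret of the original agent. The same comparison therefore holds with the minimax regret of every class and the Bayes-optimal regret of every prior. We also determine the trade-off between batches and regret. In the worst case over classes, losing a factor of at most $K$ takes $\Theta(\log_K n+\log\log_K T)$ batches, for $n\ge\ln T$ and all $K$ between a polylogarithm and a fixed power of $T$. Finally, polynomially many batches can be necessary if rewards are hidden, or if $\sqrt T$ is replaced by a smaller power of $T$.
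\end{abstract}

\section{Introduction}

The theory of exploration mostly concerns agents which revise their behavior after every observation. Deployed systems rarely do so. A clinical trial enrolls patients in cohorts, a laboratory runs experiments in parallel, and a large model collects feedback for weeks between rounds of training. How often must an agent look at its data in order to do nearly as well as one which looks all the time?

The answer is known for a number of problems. For multi-armed bandits, about $\log\log T$ batches are necessary and sufficient to approach the minimax regret \citep{cds13,perchet16,gao19}. Similar guarantees hold for linear bandits \citep{ruan21}, kernel bandits \citep{li22}, contextual bandits with finitely many actions \citep{sx22}, and tabular reinforcement learning \citep{zhang22}. Each of these results uses an exploration scheme built for the problem at hand.

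The general results are more limited. With a bounded eluder dimension or a related condition, agents can switch policies rarely \citep{kong21,xiong24}. However, 1) both their regret and their number of switches grow with that dimension, which can be exponentially larger than the logarithm of the class size, and 2) they monitor every observation to decide when to switch. For $B$ true batches, the bound of \citet{xiong24} has an additional term of order $T/B$. The decision-estimation coefficient gives nearly optimal agents for general model classes \citep{foster21,foster23}, but these agents update an estimator at every round. \citet{ghuge21} show that logarithmically many rounds suffice for covering and identification problems with noiseless tests and known costs. For POMDPs, \citet{kong26} give conditions under which replanning can be skipped. To our knowledge, it has remained open whether few batches suffice for near-optimal regret in an arbitrary noisy problem.

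In this paper, we show that they do whenever rewards are observed. Our method, \emph{paired simulation}, converts any sequential agent into a batched one and uses the agent only as a black box. It simulates the agent in one plausible model and keeps an action only if the simulated history is also plausible in a second one. The number of batches depends only on the number of models and the horizon, and the regret guarantee holds model by model. We prove a matching lower bound on the number of batches. We also show that no such conversion exists for the hidden-reward problems studied by \citet{ffgr23}.

Several ingredients come from earlier work. Simulating an agent in a reference model underlies the lower bounds of \citet{foster21,foster23}. Controlling Hellinger distance through likelihoods is standard \citep{zhang06}. Our use of the Cauchy--Schwarz inequality resembles the information-ratio argument of \citet{russo16}, and our batch sizes extend the square-root schedule of \citet{cds13} and \citet{perchet16}. The new ingredient is the paired design, with the three properties in Lemmas \ref{le:safe}--\ref{le:mass}.

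\section{Probabilistic Framework}

Action and observation sets are finite, and their sizes enter none of our regret or batch bounds. For a finite set $V$, we write $\avg_{\theta\in V}$ for the uniform average. A \emph{design} is a nonnegative measure $\lambda$ on actions. We write $\lambda(\varphi)=\sum_a\lambda(a)\varphi(a)$ and $|\lambda|=\sum_a\lambda(a)$.

The squared Hellinger distance between distributions $P$ and $Q$ is
$$d(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}\ \in[0,1].$$
We use four standard facts. The function $\sqrt d$ is a metric. Total variation distance is at most $\sqrt{2d}$. It is also at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality). Finally, Bernoulli distributions with means $p,q\in[1/4,3/4]$ have KL divergence at most $\frac{16}{3}(p-q)^2$.

\section{Problem Formulation}

We adopt the framework of decision making with structured observations \citep{foster21}.
\begin{itemize}
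\item $\Ac$ is a set of actions and $\Oc$ is a set of observations.
\item $\Theta$ is a known class of at most $n$ models, where $n\ge2$. It contains the true model $\ts$.
\item $\rho_\theta(\cdot|a)$ is the distribution of the observation when action $a$ is taken in model $\theta$.
\item $f_\theta(a)\in[0,1]$ is the mean reward. Its maximum $f^*_\theta$ is attained at an action $a_\theta$, and $g_\theta(a)=f_\theta^*-f_\theta(a)$ is the gap of $a$.
\end{itemize}
Let $d_{\theta,\theta'}(a)=d(\rho_\theta(\cdot|a),\rho_{\theta'}(\cdot|a))$. We say that rewards are \emph{visible} if
\begin{equation}\label{eq:visible}
|f_\theta(a)-f_{\theta'}(a)|\ \le\ \sqrt{2d_{\theta,\theta'}(a)}\qquad\text{for all }\theta,\theta',a.
\end{equation}
This holds whenever the observation includes a reward in $[0,1]$. Structured bandits are therefore covered. So are contextual bandits, episodic MDPs and episodic POMDPs, where an action is a policy for one episode and the observation is the resulting trajectory.

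At each round $t=1,\ldots,T$, an agent $\pi$ selects $A_t$, possibly at random, as a function of its history. It then observes $O_t\sim\rho_{\ts}(\cdot|A_t)$. Its regret in model $\theta$ is
$$\Reg(\pi,\theta)=\E_{\pi,\theta}\left[\sum_{t=1}^T g_\theta(A_t)\right].$$
A \emph{$B$-batch agent} draws a random seed and then submits at most $B$ lists of actions, of total length $T$. Each list, including its length, depends only on the seed and on the observations from earlier lists.

Let $B^*(n,T,K)$ be the least $B$ with the following property. For every class of at most $n$ models with visible rewards and every agent $\pi$, some $B$-batch agent $\pi'$ satisfies
\begin{equation}\label{eq:goal}
\Reg(\pi',\theta)\ \le\ K\left(\Reg(\pi,\theta)+\sqrt T\right)\qquad\text{for all }\theta\in\Theta.
\end{equation}
Our goal is to determine $B^*$.

\section{Limits of Batching}

We first establish what cannot be achieved. All proofs are in the appendix.

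\subsection{Visible Rewards}

There are two reasons to need many batches. An agent may have to learn one fact before it knows where to look for the next. It may also have to try an action at a small scale before it can risk a large one. Each reason gives a lower bound, even for worst-case regret.

\begin{theorem}{\bf (batch lower bound)}\label{th:lower}
There is an absolute constant $K_0$ such that the following holds for $K\ge\max\{K_0,\ln(nT)\}$, $T\ge K^{15}$ and $n\ge\ln T$. There are a class of at most $n$ Bernoulli bandits and an agent $\pi$ such that every $B$-batch agent $\pi'$ with $\max_\theta\Reg(\pi',\theta)\le K(\max_\theta\Reg(\pi,\theta)+\sqrt T)$ has
$$B\ \ge\ \max\left\{\tfrac19\log_K n,\ \log_2\log_K T-3\right\}.$$
\end{theorem}

The second term follows the argument of \citet{gao19}.

\subsection{Hidden Rewards and Small Regret}

The next result explains why \eqref{eq:goal} involves visible rewards and the term $\sqrt T$.

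\begin{theorem}{\bf (polynomial lower bound)}\label{th:hidden}
Let $8B\le n\le T$, and let $\epsilon=1$ or $\epsilon=1/(4\sqrt T)$. There is a class of $n$ models in which some agent has regret at most $\epsilon n^2/T$ in every model, while every $B$-batch agent has regret at least $\epsilon n/(16B)$ in some model. When $\epsilon=1/(4\sqrt T)$, rewards are visible.
\end{theorem}

With hidden rewards ($\epsilon=1$) and $n\approx T^{3/4}$, the two regrets are of order $\sqrt T$ and $T^{3/4}/B$. With visible rewards and $n\approx T^{1-\alpha}$, they are of order $T^{1/2-2\alpha}$ and $T^{1/2-\alpha}/B$. Replacing $\sqrt T$ by $T^{1/2-2\alpha}$ in \eqref{eq:goal} would thus force $KB=\Omega(T^\alpha)$.

\section{Paired Simulation}

We now assume visible rewards. Fix an agent $\pi$ and numbers
$$R(\theta)\ \ge\ \max\{\Reg(\pi,\theta),\sqrt T\},\qquad\theta\in\Theta.$$

\subsection{Algorithm}

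The batched agent maintains a set $V$ of plausible models. A first attempt would sample $\theta\in V$, simulate $\pi$ in $\theta$, and play the simulated actions. This fails because the simulated agent soon learns $\theta$ and takes actions which are good only in $\theta$. We therefore keep only histories which are likely under \emph{two} independently sampled models. We also down-weight long histories and those with poor rewards.

For nonempty $V\subseteq\Theta$, define a baseline, a regret scale and a time scale:
$$v=\min_{\theta\in V}f^*_\theta,\qquad r=\min\left\{n\sqrt T,\ \min_{\theta\in V}R(\theta)\right\},\qquad s=\max\left\{\frac Tn,\ \min\left\{T,\ \min_{\theta\in V}\frac{R(\theta)}{f_\theta^*-v}\right\}\right\}.$$
Division by zero gives $+\infty$. Both $r$ and $s$ are at least $\sqrt T$, and none of $v,r,s$ decreases when $V$ shrinks. Let $\Phi(V)=(rs/|V|)^2$.

A \emph{prefix} is a sequence $x=(a_1,o_1,\ldots,o_{t-1},a_t)$ with $1\le t\le T$. Let $a(x)=a_t$ be its last action, and let $P_\theta(x)$ be its probability when $\pi$ runs in $\theta$. Summing over prefixes of all lengths gives $\sum_xP_\theta(x)=T$. For $\theta\in V$, set
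$$c_\theta(a)=\frac1s+\frac{(v-f_\theta(a))_+}{r},\qquad C_\theta(x)=\sum_{i=1}^tc_\theta(a_i),$$
$$u_\theta(x)=\frac{\avg_{\theta'\in V}\min\{P_\theta(x),P_{\theta'}(x)\}}{(1+C_\theta(x))^2},\qquad w(x)=\avg_{\theta\in V}u_\theta(x).$$
The design for $V$ is $\lambda_V=\xi_V+\zeta_V$, where
$$\xi_V(a)=\sum_{x:\,a(x)=a}w(x),\qquad \zeta_V(a)=\frac{T}{n^2}\,|\{\theta\in V:a_\theta=a\}|.$$
Note that $0<|\xi_V|\le T$ and $|\lambda_V|\le2T$.

Given a parameter $K\ge2$, let
$$B=6\log_Kn+\log_2(1+\log_KT)+9,\qquad \beta=\ln(2nBT),\qquad \eta=10^{-7}.$$
The agent $\pi_{\rm ps}$ starts with $V_1=\Theta$ and $y_1=2T/\eta$. The number $\eta y_b$ will bound the Hellinger error of the surviving models under the current design. While $y_b>1$, batch $b$ proceeds as follows.
\begin{enumerate}
\item Create $N_b=\lceil 3\beta KT/(\eta\sqrt{y_b})\rceil$ independent slots. Each holds action $a$ with probability $\lambda_{V_b}(a)/(2T)$ and is otherwise empty. Submit the actions in the nonempty slots.
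\item Let $L_b(\theta)$ be the likelihood of this batch's observations under $\theta$, and set
$$V_{b+1}=\left\{\theta\in V_b:\ L_b(\theta)\ge e^{-\beta}\max_{\theta'\in V_b}L_b(\theta')\right\},\qquad y_{b+1}=\frac{\Phi(V_{b+1})}{\Phi(V_b)}\cdot\frac{\sqrt{y_b}}{K}.$$
\end{enumerate}
Once $y_b\le1$, the agent submits a \emph{final batch} of $T$ actions. If $V_b$ has $r=n\sqrt T$, they all equal $a_\theta$ for an arbitrary $\theta\in V_b$. Otherwise they are drawn independently from $\xi_{V_b}/|\xi_{V_b}|$. Play stops as soon as $T$ actions have been taken in total.

The design never needs to be computed. To sample from the sub-probability $\xi_V/T$, draw $\theta,\theta'\in V$ and $t\in\{1,\ldots,T\}$ uniformly, and simulate $\pi$ in $\theta$ to obtain a prefix $x$ of length $t$. Keep $a(x)$ with probability $\min\{1,P_{\theta'}(x)/P_\theta(x)\}/(1+C_\theta(x))^2$. The action probabilities of $\pi$ cancel in the likelihood ratio. Given the models and the numbers $R(\theta)$, only black-box access to $\pi$ is required.

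\subsection{Regret Bound}

The analysis rests on three properties of the design. First, it is safe to play once the surviving models roughly agree on it.

\begin{lemma}{\bf (design regret bound)}\label{le:safe}
Suppose that $\ts\in V$ and $\lambda_V(d_{\theta,\ts})\le\delta$ for all $\theta\in V$. Then
$$\lambda_V(g_{\ts})\ \le\ R(\ts)+4\sqrt{2T\delta},$$
and $g_{\ts}(a_\theta)\le2n\sqrt{2\delta/T}$ for all $\theta\in V$.
\end{lemma}

No dimension or number of actions multiplies $T\delta$. This is the purpose of pairing. Second, data gathered under one design remain informative about all later designs.

\begin{lemma}{\bf (design growth bound)}\label{le:growth}
For all nonempty $V'\subseteq V\subseteq\Theta$,
$$\lambda_{V'}\ \le\ \frac{\Phi(V')}{\Phi(V)}\,\lambda_V\qquad\text{and}\qquad 1\le\frac{\Phi(V')}{\Phi(V)}\le n^6.$$
\end{lemma}

Third, a design which cannot tell the surviving models apart is large enough to fill a constant fraction of the horizon.

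\begin{lemma}{\bf (design mass bound)}\label{le:mass}
Suppose that $\ts\in V$, that $\lambda_V(d_{\theta,\ts})\le\eta$ for all $\theta\in V$, and that $r<n\sqrt T$. Then $|\xi_V|\ge T/(2\cdot10^4)$.
\end{lemma}

Together these give the main result.

\begin{theorem}{\bf (paired simulation regret bound)}\label{th:main}
There is an absolute constant $C$ such that, for every class with visible rewards, every agent $\pi$ and every $K\ge2$, the agent $\pi_{\rm ps}$ always uses at most
$$B=6\log_Kn+\log_2(1+\log_KT)+9$$
batches, and
$$\Reg(\pi_{\rm ps},\theta)\ \le\ CKB\ln(nT)\,R(\theta)\qquad\text{for all }\theta\in\Theta.$$
\end{theorem}

Take $K=2$ and $R(\theta)=\Reg(\pi,\theta)+\sqrt T$. Then $O(\log n+\log\log T)$ batches suffice at a loss of $O(\log^2(nT))$. If $\pi$ is minimax optimal, maximizing over $\theta$ compares $\pi_{\rm ps}$ with the minimax regret of the class. If $\pi$ is Bayes optimal for a prior, averaging over $\theta$ compares it with the Bayes-optimal regret for that prior.

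\subsection{Consequences}

Theorems \ref{th:lower} and \ref{th:main} match.

\begin{corollary}{\bf (batch complexity)}\label{cor:tight}
There is an absolute constant $C'$ such that, for $n\ge\ln T$ and $C'\ln^4(nT)\le K\le T^{1/15}$,
$$B^*(n,T,K)=\Theta\left(\log_Kn+\log\log_KT\right).$$
\end{corollary}

Write $\Lambda=CKB\ln(nT)$ for the factor in Theorem \ref{th:main}, with $C\ge1$. Infinite classes are handled by covering.

\begin{corollary}{\bf (infinite classes)}\label{cor:cover}
Suppose that a class with visible rewards has a subset of $n$ models with the following property. Every model is within $T^{-2}$ of some member of the subset at all actions, both in total variation and in mean reward. Then for every $\pi$, some agent with at most $B$ batches has regret at most $7\Lambda(\Reg(\pi,\theta)+\sqrt T)$ in every model $\theta$.
\end{corollary}

Between visible and hidden rewards lies the case of \emph{paid} rewards \citep{krueger20}. Each round produces a free observation and a reward in $[0,1]$. The agent sees the reward only if it elects, when choosing its action, to pay a known fee $c\in[0,1]$. Fees are added to regret. We handle this case by mixing in a small probability of paying for feedback, a device used by \citet{cls05} and \citet{jeon24}.

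\begin{corollary}{\bf (paid rewards)}\label{cor:paid}
For every class of $n$ models with paid rewards and every $\pi$, some agent with at most $B$ batches has regret at most $\Lambda(\Reg(\pi,\theta)+3T^{2/3})$ in every model $\theta$.
\end{corollary}

\section{Conclusion}

When rewards are visible, any agent can be replaced by one which looks at its data only logarithmically often, and we have determined the necessary number of looks up to a constant factor. This is a worst-case statement over classes. For linear or tabular problems, the specialized methods cited above use fewer batches than Corollary \ref{cor:cover}. Our constants are large, our batch lengths depend on earlier batches, and the algorithm enumerates the models. It remains open to find the best loss factor achievable with logarithmically many batches, and to avoid the enumeration.

\newpage
\appendix

\section{Proofs of the Design Bounds}

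All averages in this section are over $V$.

\subsection{Bounding the Regret of the Design}

\begin{proof}[Proof of Lemma \ref{le:safe}]
We begin with $\zeta_V$. Let $\epsilon=n\sqrt{2\delta/T}$. For $\theta,\theta'\in V$ we have $(T/n^2)\,d_{\theta,\ts}(a_{\theta'})\le\delta$, so \eqref{eq:visible} gives $|f_\theta(a_{\theta'})-f_{\ts}(a_{\theta'})|\le\epsilon$. Taking $\theta'=\ts$ shows that $f^*_{\ts}-f^*_\theta\le\epsilon$. Taking $\theta'=\theta$ then shows that $g_{\ts}(a_\theta)\le2\epsilon$. This is the second claim, and it implies
\begin{equation}\label{eq:zeta}
\zeta_V(g_{\ts})\ \le\ 2\epsilon T/n\ =\ 2\sqrt{2T\delta}.
\end{equation}

We turn to $\xi_V$. Let $Q=R(\ts)+\sqrt{2T\delta}$. Since $\ts\in V$ and $0\le f^*_{\ts}-v\le\epsilon$, the definitions of $r$ and $s$ give
$$r\le Q,\qquad s\,(f^*_{\ts}-v)\le\max\{\epsilon T/n,\,R(\ts)\}\le Q.$$
Hence, for every $\theta\in V$ and every action $a$,
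\begin{equation}\label{eq:split}
g_{\ts}(a)=(f^*_{\ts}-v)+(v-f_\theta(a))+(f_\theta(a)-f_{\ts}(a))\ \le\ Q\,c_\theta(a)+\sqrt{2d_{\theta,\ts}(a)}.
\end{equation}
We substitute this into $\xi_V(g_{\ts})=\sum_x\avg_\theta u_\theta(x)g_{\ts}(a(x))$ and bound the two terms.

For the first term, let $X_t$ be the prefix of length $t$ when $\pi$ runs in $\theta$. Since $u_\theta\le P_\theta/(1+C_\theta)^2$,
$$\sum_xu_\theta(x)\,c_\theta(a(x))\ \le\ \E_{\pi,\theta}\left[\sum_{t=1}^T\frac{c_\theta(A_t)}{(1+C_\theta(X_t))^2}\right]\ \le\ \int_0^\infty\frac{dz}{(1+z)^2}\ =\ 1.$$
For the second, let $M(x)=\avg_\theta P_\theta(x)$ and $\bar d(a)=\avg_\theta d_{\theta,\ts}(a)$. Then
\begin{align*}
\sum_x\avg_\theta u_\theta(x)\sqrt{2d_{\theta,\ts}(a(x))}
&\overset{(a)}{\le}\sum_x\sqrt{\avg_\theta u_\theta(x)^2}\,\sqrt{2\bar d(a(x))}\\
&\overset{(b)}{\le}\sum_x\sqrt{M(x)}\,\sqrt{2w(x)\bar d(a(x))}\\
&\overset{(c)}{\le}\sqrt{2T\,\xi_V(\bar d)}\ \le\ \sqrt{2T\delta}.
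\end{align*}
Here $(a)$ is Cauchy--Schwarz over $\theta$, $(b)$ uses $u_\theta(x)\le M(x)$ for every $\theta$, and $(c)$ is Cauchy--Schwarz over $x$ with $\sum_xM(x)=T$. Thus $\xi_V(g_{\ts})\le Q+\sqrt{2T\delta}$. Adding \eqref{eq:zeta} completes the proof.
\end{proof}

\subsection{Bounding the Growth of the Design}

\begin{proof}[Proof of Lemma \ref{le:growth}]
Mark the quantities for $V'$ with primes, and let $\kappa=r's'/(rs)$. Since $v'\ge v$, $r'\ge r$ and $s'\ge s$, we have $\kappa\ge1$ and $c'_\theta\ge c_\theta/\kappa$. Therefore $(1+C'_\theta)^{-2}\le\kappa^2(1+C_\theta)^{-2}$. The weight $w'(x)$ is $|V'|^{-2}$ times a sum of nonnegative terms over pairs in $V'$, each of which is also a pair in $V$. Hence
$$w'(x)\ \le\ \kappa^2\frac{|V|^2}{|V'|^2}\,w(x)\ =\ \frac{\Phi(V')}{\Phi(V)}\,w(x).$$
Also $\zeta_{V'}\le\zeta_V$. Finally, each of $r'/r$, $s'/s$ and $|V|/|V'|$ lies in $[1,n]$.
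\end{proof}

\subsection{Bounding the Mass of the Design}

We run $\pi$ in a single reference model. As long as most models remain close to the reference, $\xi_V$ covers this run. Since the models agree under $\xi_V$, they then continue to remain close.

\begin{proof}[Proof of Lemma \ref{le:mass}]
By the triangle inequality for $\sqrt d$, we have $\xi_V(d_{\theta,\theta'})\le4\eta$ for all $\theta,\theta'\in V$. Since $r<n\sqrt T$, some $\theta_0\in V$ has $R(\theta_0)=r$. Let $\Pr$ and $\E$ refer to a run of $\pi$ in $\theta_0$, with prefixes $X_t$. For $\theta\in V$, define
$$Z_{\theta,t}=\sqrt{\frac{P_\theta(X_t)}{P_{\theta_0}(X_t)}},\qquad D_{\theta,t}=\sum_{i<t}d_{\theta,\theta_0}(A_i).$$
Call $\theta$ \emph{close at time $t$} if $D_{\theta,t}\le1/2$ and $|Z_{\theta,i}-1|\le1/2$ for all $i\le t$. This is determined by $X_t$. If $\theta$ is close at time $t$, then \eqref{eq:visible} and Cauchy--Schwarz give
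\begin{equation}\label{eq:close}
P_\theta(X_t)\ge\tfrac14P_{\theta_0}(X_t),\qquad\sum_{i\le t}|f_\theta(A_i)-f_{\theta_0}(A_i)|\ \le\ 1+\sqrt{2TD_{\theta,t}}\ \le\ 2\sqrt T.
\end{equation}
Let $m=\min\{T,\lceil16s\rceil\}$, so that $m\le17s$. Let $\tau$ be the first $t\le m$ at which
\begin{enumerate}
\item[(i)] fewer than half of the models in $V$ are close, or
\item[(ii)] $\sum_{i\le t}g_{\theta_0}(A_i)>4r$.
\end{enumerate}
Set $\tau=m+1$ if there is no such $t$.

\emph{Step 1: the design covers the run before $\tau$.} Let $t<\tau$ and let $\theta$ be close at time $t$. Using $(v-f_{\theta_0})_+\le g_{\theta_0}$, \eqref{eq:close} and $r\ge\sqrt T$,
$$1+C_\theta(X_t)\ \le\ 1+\frac ms+\frac{4r+2\sqrt T}{r}\ \le\ 24.$$
At least a quarter of the ordered pairs in $V$ consist of two close models. Therefore $w(X_t)\ge P_{\theta_0}(X_t)/(16\cdot24^2)\ge10^{-4}P_{\theta_0}(X_t)$. The event $\{t<\tau\}$ is determined by $X_t$, so summing over prefixes gives, for every $\varphi\ge0$,
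\begin{equation}\label{eq:cover}
\E\left[\sum_{t<\tau}\varphi(A_t)\right]\ \le\ 10^4\,\xi_V(\varphi).
\end{equation}

\emph{Step 2: each model is likely to remain close.} Let $\tau'=\min\{\tau,m\}$ and fix $\theta\in V$. By \eqref{eq:cover}, $\E[D_{\theta,\tau'}]\le4\cdot10^4\eta=0.004$. Write $Z_t=Z_{\theta,t}$. Then $Z_1=1$ and
$$\E[Z_{t+1}|X_t]=Z_t\left(1-d_{\theta,\theta_0}(A_t)\right),\qquad\E[Z_{t+1}^2|X_t]\le Z_t^2.$$
Let $\sigma$ be the minimum of $\tau'$ and the first $t$ with $|Z_t-1|>1/2$. This is a bounded stopping time, so
$$\E\left[(1-Z_\sigma)^2\right]\ \overset{(a)}{\le}\ 2-2\E[Z_\sigma]\ \overset{(b)}{=}\ 2\,\E\left[\sum_{t<\sigma}Z_t\,d_{\theta,\theta_0}(A_t)\right]\ \overset{(c)}{\le}\ 3\,\E[D_{\theta,\tau'}].$$
Here $(a)$ uses $\E[Z_\sigma^2]\le1$, $(b)$ sums the conditional increments of $Z_t$, and $(c)$ uses $Z_t\le3/2$ for $t<\sigma$. If $\theta$ is not close at time $\tau'$, then $(1-Z_\sigma)^2>1/4$ or $D_{\theta,\tau'}>1/2$. By Markov's inequality,
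\begin{equation}\label{eq:far}
\Pr(\theta\text{ is not close at time }\tau')\ \le\ 14\,\E[D_{\theta,\tau'}]\ <\ \tfrac1{16}.
\end{equation}
Averaging \eqref{eq:far} over $\theta$ and applying Markov's inequality again, the run is stopped by (i) with probability at most $1/8$. It is stopped by (ii) with probability at most $1/4$, because $\Reg(\pi,\theta_0)\le r$. Hence $\Pr(\tau=m+1)\ge5/8$. Taking $\varphi=1$ in \eqref{eq:cover} gives $|\xi_V|\ge m/(2\cdot10^4)$.

\emph{Step 3: $m=T$.} Suppose not. Then $m\ge16s$ and $s<T$, so some $\theta_1\in V$ satisfies $s(f^*_{\theta_1}-v)\ge R(\theta_1)$. Choose $\theta_2\in V$ with $f^*_{\theta_2}=v$. Let $F$ be the event that $\tau=m+1$ and both $\theta_1$ and $\theta_2$ are close at time $m$. By \eqref{eq:far}, $\Pr(F)\ge1/2$.

The event $F$ is a set of prefixes of length $m$. By \eqref{eq:close}, it has probability at least $1/8$ when $\pi$ runs in $\theta_1$. On $F$, using $f_{\theta_2}\le v$ and \eqref{eq:close} for both models,
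$$\sum_{t\le m}g_{\theta_1}(A_t)\ \ge\ m(f^*_{\theta_1}-v)-\sum_{t\le m}|f_{\theta_1}(A_t)-f_{\theta_2}(A_t)|\ \ge\ 16R(\theta_1)-4\sqrt T\ \ge\ 12R(\theta_1).$$
Thus $\Reg(\pi,\theta_1)\ge\frac32R(\theta_1)$, which contradicts the choice of $R$.
\end{proof}

\section{Proof of the Paired Simulation Regret Bound}

For the analysis we let the algorithm continue past round $T$ until it completes its final batch. The real agent plays the first $T$ actions of this extended run. Call the batches before the final one \emph{ordinary}.

\subsection{Bounding the Number of Batches}

\begin{lemma}\label{le:count}
For every sequence of observations, the extended run has at most $B$ batches.
\end{lemma}
\begin{proof}
The sets $V_b$ are nonempty and nested. Let $z_b=\log_Ky_b$ and $e_b=\log_K(\Phi(V_{b+1})/\Phi(V_b))$. By Lemma \ref{le:growth}, $e_b\ge0$ and $\sum_be_b\le6\log_Kn$. If batch $b$ is ordinary, then $z_b>0$ and
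$$z_{b+1}=z_b/2-1+e_b.$$
Let $J=\lceil\log_2(1+z_1)\rceil$, and suppose that batch $k\ge J+1$ is ordinary. The recursion gives $z_{J+1}\le1+\sum_{b\le J}e_b$, and $z_{b+1}\le z_b-1+e_b$ for $J<b<k$. Hence
$$0<z_k\le1-(k-J-1)+6\log_Kn.$$
Including the final batch, there are therefore at most $J+3+6\log_Kn$ batches. Since $z_1\le25+\log_KT$, we have $J\le6+\log_2(1+\log_KT)$.
\end{proof}

\subsection{Bounding the Estimation Error}

Call batch $b$ \emph{good} if $\ts\in V_b$ and $\lambda_{V_b}(d_{\theta,\ts})\le\eta y_b$ for all $\theta\in V_b$. This is determined before the batch is drawn.

\begin{lemma}\label{le:good}
With probability at least $1-1/T$, every batch of the extended run is good.
\end{lemma}
\begin{proof}
The first batch is good because $|\lambda_\Theta|\le2T=\eta y_1$. Condition on the history before a good ordinary batch $b$. For $\theta\in V_b$, let $Y_\theta=L_b(\theta)/L_b(\ts)$. Since $\E[Y_\theta]\le1$, the model $\ts$ is eliminated with probability at most $ne^{-\beta}$.

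Now let $\theta\in V_b$ satisfy $\lambda_{V_b}(d_{\theta,\ts})>\eta\sqrt{y_b}/K$. The slots and their observations are independent, so
$$\E\left[\sqrt{Y_\theta}\right]=\left(1-\frac{\lambda_{V_b}(d_{\theta,\ts})}{2T}\right)^{N_b}\ \le\ e^{-3\beta/2}.$$
For $\theta$ to survive we need $\sqrt{Y_\theta}\ge e^{-\beta/2}$, which has probability at most $e^{-\beta}$.

Thus, with probability at least $1-2ne^{-\beta}$, we have $\ts\in V_{b+1}$ and $\lambda_{V_b}(d_{\theta,\ts})\le\eta\sqrt{y_b}/K$ for all $\theta\in V_{b+1}$. By Lemma \ref{le:growth} and the definition of $y_{b+1}$, batch $b+1$ is then good. A union bound over at most $B$ batches gives a failure probability of at most $2nBe^{-\beta}=1/T$.
\end{proof}

\subsection{Summing the Regret}

\begin{proof}[Proof of Theorem \ref{th:main}]
Lemma \ref{le:count} bounds the number of batches. Gaps lie in $[0,1]$, so by Lemma \ref{le:good} the regret is at most $1$ plus the expected sum of gaps in the good batches of the extended run. For a good ordinary batch, the conditional expectation of that sum is
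$$N_b\frac{\lambda_{V_b}(g_{\ts})}{2T}\ \overset{(a)}{\le}\ 1+\frac{3\beta K}{2\eta\sqrt{y_b}}\left(R(\ts)+4\sqrt{2T\eta y_b}\right)\ \overset{(b)}{\le}\ 1+\frac{3\beta K}{\eta}R(\ts).$$
Here $(a)$ uses Lemma \ref{le:safe} and $|\lambda_{V_b}|\le2T$, and $(b)$ uses $y_b>1$, $4\sqrt{2\eta}\le1$ and $\sqrt T\le R(\ts)$.

For a good final batch, Lemma \ref{le:safe} applies with $\delta=\eta$. If $r=n\sqrt T$, the sum of gaps is at most $2n\sqrt{2\eta T}\le r\le R(\ts)$. Otherwise, by Lemma \ref{le:mass}, its conditional expectation is
$$T\,\frac{\xi_{V_b}(g_{\ts})}{|\xi_{V_b}|}\ \le\ 4\cdot10^4R(\ts).$$
Adding these bounds and using $\beta=O(\ln(nT))$ gives the result.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Apply Theorem \ref{th:main} with parameter $\sqrt K$ and $R(\theta)=\Reg(\pi,\theta)+\sqrt T$. The loss factor is $O(\sqrt K\ln^2(nT))$, which is at most $K$ when $C'$ is large. The number of batches is at most $12\log_Kn+\log_2(1+2\log_KT)+9$. Since $\log_KT\ge15$, this is within a constant factor of the lower bound in Theorem \ref{th:lower}.
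\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
Runs of any agent in a model and in its representative can be coupled to agree with probability at least $1-1/T$. The gaps of the two models differ by at most $2T^{-2}$. The two regrets therefore differ by at most $3$. Applying Theorem \ref{th:main} to the subset gives regret at most $\Lambda(\Reg(\pi,\theta)+3+\sqrt T)+3$ in every $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:paid}]
Let $q=T^{-1/3}$. Define a new problem with actions $(a,p)$ for $p\in\{q,1\}$. This action takes $a$ and pays for the reward with probability $p$. The coin can be tossed before the batch starts, and its outcome is part of the observation. Give this action the mean reward
$$\tilde f_\theta(a,p)=\tfrac12\sqrt q\,(1+f_\theta(a)-cp)\ \in[0,1].$$
Conditioning on the coin shows that $d_{\theta,\theta'}(a,p)\ge q(f_\theta(a)-f_{\theta'}(a))^2/2$. Hence $\tilde f$ satisfies \eqref{eq:visible}. The new gaps are $\frac12\sqrt q\,(g_\theta(a)+c(p-q))$, so an agent with regret $G$ in the new problem has regret $2G/\sqrt q+cqT$ in the original one.

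We can run $\pi$ in the new problem by using $p=1$ when it pays, using $p=q$ otherwise, and discarding rewards it did not request. Its regret there is at most $\frac12\sqrt q\,\Reg(\pi,\theta)$. Theorem \ref{th:main} then gives a batched agent whose regret in the original problem is at most $\Lambda(\Reg(\pi,\theta)+2\sqrt{T/q})+qT$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Visible Rewards}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We give one class for each term of the maximum, taking $K_0$ sufficiently large.

\emph{First term.} We use a noisy combination lock, in the spirit of the multi-batch lower bound of \citet{zhang22}. Let $k=\lceil K\rceil^4$, $D=\lfloor\log_{k^2}n\rfloor$ and $\Delta=\sqrt{k^3/T}$. Then $D\le K$, $D+1>\frac19\log_Kn$ and $D\Delta\le1/4$. It suffices to show that $B>D$, and we may assume $D\ge1$. Models and actions are strings of length $D$ over an alphabet of size $k^2$. The reward is Bernoulli with mean $\frac12+\Delta\,\ell(a,\theta)$, where $\ell(a,\theta)$ is the length of the longest common initial segment.

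The agent $\pi$ finds the symbols in order. At each position it tries every symbol $\lceil4\ln k/\Delta^2\rceil$ times, with arbitrary later symbols, and keeps the one with the best empirical mean. It then plays the resulting string. By Hoeffding's inequality and a union bound, it errs with probability at most $D/k^2$. Gaps are at most $D\Delta$ and $\sqrt T=\Delta T/k^{3/2}$, so
$$\Reg(\pi,\theta)+\sqrt T\ \le\ D\Delta\left(\frac{5Dk^2\ln k}{\Delta^2}+\frac{DT}{k^2}\right)+\sqrt T\ \le\ \frac{7D^2\ln k}{k}\,\Delta T\ <\ \frac{\Delta T}{2K}.$$

Now take an agent with at most $D$ batches, and draw $\theta$ uniformly. Consider a modified experiment in which rewards in batch $b$ have mean $\frac12+\Delta\min\{\ell(a,\theta),b\}$. In that experiment, the position and contents of batch $b$ are independent of the symbols $\theta_b,\ldots,\theta_D$. Hence each $A_t$ equals $\theta$ with probability at most $k^{-2}$.

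The modified and true means of $A_t$ differ only if $A_t$ matches both $\theta_b$ and $\theta_{b+1}$, where $b$ is its batch. This has probability at most $k^{-4}$. By the chain rule, the KL divergence from the modified to the true joint law of $\theta$, the seed and the history is at most
$$\tfrac{16}3D^2\Delta^2Tk^{-4}=\frac{16D^2}{3k}\le\frac18.$$
The total variation distance is thus at most $1/4$. Every action other than $\theta$ has gap at least $\Delta$, so the average regret is at least $\Delta T(1-k^{-2}-\frac14)\ge\Delta T/2$. This exceeds the permitted regret.

\emph{Second term.} Let $J=\lfloor\log_2\log_KT\rfloor-3$. It suffices to show that $B>J$, and we may assume $J\ge1$. Define
$$T_j=T^{(1-2^{-j})/(1-2^{-J})}\quad(0\le j\le J),\qquad\Delta_j=\frac1{8J\sqrt{T_{j-1}}}\quad(1\le j\le J).$$
The class consists of the $2J\le n$ two-armed Bernoulli bandits with means $(\frac12,\frac12\pm\Delta_j)$. The Exp3 agent has regret at most $4\sqrt T$ in every two-armed bandit with rewards in $[0,1]$ \citep{auer02}.

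Take an agent with at most $J$ batches, and let $t_j$ be the total length of its first $j$ batches. Since $t_0<T_0$ and $t_J=T_J$, one of the events $F_j=\{t_{j-1}<T_{j-1},\ t_j\ge T_j\}$ occurs. Suppose first that both means are $1/2$. Then for some $j$ and some arm, with probability at least $1/(2J)$, the event $F_j$ occurs and that arm appears at least $T_j/2$ times in the first $j$ batches.

This event is determined by the seed and the first $\lfloor T_{j-1}\rfloor$ observations. Change to the model in which that arm is worse by $\Delta_j$. By Pinsker's inequality, the probability of the event changes by at most $\sqrt{8T_{j-1}\Delta_j^2/3}<1/(4J)$. The regret in that model is therefore at least
$$\frac{\Delta_jT_j}{8J}\ =\ \frac{T^{1/(2(1-2^{-J}))}}{64J^2}\ \ge\ \frac{T^{2^{-J-1}}\sqrt T}{64J^2}\ \ge\ \frac{K^4\sqrt T}{64J^2}\ >\ 5K\sqrt T,$$
where the last step uses $J\le K$.
\end{proof}

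\subsection{Hidden Rewards and Small Regret}

\begin{proof}[Proof of Theorem \ref{th:hidden}]
The models are $j\in\{1,\ldots,n\}$. The actions are probes $p_1,\ldots,p_n$ and guesses $q_1,\ldots,q_n$. Define losses
$$\ell_j(p_k)=\begin{cases}n/T&\text{if }k\le j,\\1&\text{if }k>j,\end{cases}\qquad\ell_j(q_k)=\mathbf 1\{k\ne j\},$$
and mean rewards $f_j=\frac12+\epsilon(\frac12-\ell_j)$, so that $g_j=\epsilon\ell_j$. The agent observes the signal $\mathbf 1\{A_t=p_j\}$. When $\epsilon=1/(4\sqrt T)$, it also observes a Bernoulli reward. Probing in increasing order until the signal appears, and then guessing correctly, gives regret at most $\epsilon n^2/T$.

Fix a $B$-batch agent. Replace any observed rewards by fair coins, and fix these coins and the seed. Consider the \emph{silent run}, in which every signal is $0$. The run in model $j$ takes the same actions as the silent run through the end of the first batch containing $p_j$, or throughout if there is no such batch. Call $j$ \emph{cheap} if the total loss of its run is less than $n/(4B)$.

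Among the indices first probed in a given batch of the silent run, the $i$th largest suffers loss at least $i-1$. Each batch thus accounts for at most $n/(4B)+1$ cheap indices. An index $j$ which is never probed suffers loss at least $n/2$, unless the silent run plays $q_j$ more than $T/2$ times. This exception applies to at most one index. In total, at most $n/4+B+1\le n/2$ indices are cheap.

For uniform $j$, the total loss is therefore at least $n/(4B)$ with probability at least $1/2$. This proves the claim for $\epsilon=1$. For $\epsilon=1/(4\sqrt T)$, the KL divergence between the experiments with fair coins and with true rewards is at most $\frac{16}3T(\epsilon/2)^2=\frac1{12}$. Restoring the true rewards lowers the probability by less than $1/4$. The average regret is thus at least $\epsilon n/(16B)$.
\end{proof}

\end{document}
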